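# ON MONOTONE LIFTINGS OF EQUATIONS WITH MATRIX PARAMETERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Popov's scheme for correcting an unsolvable monotone equation assumes that the corrected family has a lifting which is monotone jointly in the unknown and the parameter. We ask when this holds if the parameter is a matrix. Let a linear family $a(X)z$ be given in all dimensions on an open matrix convex set of Hermitian tuples, and let it respect direct sums and unitary changes of basis. We prove that it has a lifting in every dimension if and only if $a$ continues to a holomorphic free function with non-negative real part on the tube over that set. For the family $\gamma z+\Lambda z$, with $\Lambda$ in the spectral unit ball of real $n\times n$ matrices, the threshold value of $\gamma$ for a lifting to exist is $\frac2\pi\ln\ln n+O(1)$.

**Keywords:** Monotone mappings, matrix correction, improper linear programming problems, Löwner's theorem, matrix convex sets.

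## 1. INTRODUCTION

Let $T$ be a monotone mapping in a finite-dimensional Euclidean space $E$. When the equation $Tz\ni0$ has no roots, Popov [1], following the treatment of improper programs in [2], includes it in a family $T(\lambda)z\ni0$ and looks for the best parameter $\lambda\in E_\lambda$ that restores solvability. His general theory rests on one hypothesis, condition (4) of [1]: some monotone mapping $F$ in $E\times E_\lambda$ satisfies

$$T(\lambda)z=\{y:\ (y,h)\in F(z,\lambda)\text{ for some }h\}.\tag{1}$$

Parameterizations of the same kind underlie Pennanen's duality theory [3]. If (1) holds for all $z\in E$ and all $\lambda$ in a set $R$, we call the family *liftable* over $R$.

In [1] the hypothesis is verified for the shifts $Tz-\lambda$, which correct the right-hand side. Our question is whether one may correct the matrix of an equation as well. For a family of linear operators $A(\lambda)$, liftability means that some function $h:E\times R\to E_\lambda$ satisfies

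$$\langle A(\lambda)z-A(\lambda')z',z-z'\rangle+\langle h(z,\lambda)-h(z',\lambda'),\lambda-\lambda'\rangle\ge0\tag{2}$$

for all arguments. No regularity or special form of $h$ is assumed. If (2) holds, then $Tz+A(\lambda)z-b$ is liftable in the parameters $(\lambda,b)$ for every monotone $T$, with second component $(h(z,\lambda),z)$.

In Section 2 we characterize liftability in all dimensions for unitarily covariant linear families on open matrix convex sets that respect direct sums. The answer is analytic continuation with non-negative real part. In Section 3 we fix the dimension and consider $\gamma z+\Lambda z$ with $\|\Lambda\|<1$. For skew-symmetric $\Lambda$ this family is liftable over every chord of the ball as soon as $\gamma\ge1/\pi$, but over the whole ball the threshold is $\frac2\pi\ln\ln n+O(1)$. Section 4 treats linear programming and shows that a quadratic change of parameters removes the dependence on $n$.

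The closest earlier results known to us are the theorems of Löwner [4] and Kraus [5] and their noncommutative versions [6-8]. They concern Hermitian-valued functions that are monotone or convex in the semidefinite order. A non-negative matrix concave $a$ gives a liftable family, because $\frac12\langle a(X)z,z\rangle$ is then a saddle function [9]. Our class is strictly larger: its members need not be Hermitian-valued, order monotone, convex or concave. The lower bound of Section 3 uses the phenomenon studied by Kahan [10] and Pokrzywa [11]: the skew part of a $k\times k$ matrix with real spectrum can exceed its Hermitian part by a factor of about $\frac2\pi\ln k$. We need an example with controlled eigenvectors and construct one.

Complex vectors and matrices form real Euclidean spaces with $\langle A,B\rangle=\operatorname{Re}\operatorname{tr}B^*A$ and norm $|\cdot|$. For tuples these products are summed. The spectral norm is $\|\cdot\|$. We write $\operatorname{Re}B=(B+B^*)/2$ and $\operatorname{Im}B=(B-B^*)/(2i)$. Operations on tuples are componentwise, and $C$ denotes absolute constants.

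## 2. MAIN RESULTS

Let $\mathcal H_n^m$ be the space of $m$-tuples of Hermitian $n\times n$ matrices. We consider sets $\Omega_n\subset\mathcal H_n^m$, $n\ge1$, and a function $a:\Omega_n\to\mathbb C^{n\times n}$ under the following conditions.

(a) Each $\Omega_n$ is non-empty and open.

(b) If $X\in\Omega_k$ and $S\in\Omega_l$, then $X\oplus S\in\Omega_{k+l}$. Also $V^*XV\in\Omega_n$ for every isometry $V:\mathbb C^n\to\mathbb C^k$.

(c) $a(X\oplus S)=a(X)\oplus a(S)$, and $a(U^*XU)=U^*a(X)U$ for unitary $U$.

Condition (b) is matrix convexity. Continuity of $a$ is not assumed.

The *tube* over $\Omega$ consists of the tuples $B$ of square complex matrices, of any size $n$, with $\operatorname{Re}B\in\Omega_n$. A size-preserving matrix function $f$ on the tube is *free* if $VB=B'V$ implies $Vf(B)=f(B')V$ for every rectangular matrix $V$. In a direct sum, $\Pi_\nu$ denotes the coordinate projection onto the $\nu$-th summand, and $G_{\nu\mu}=\Pi_\nu G\Pi_\mu^*$.

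We begin with a necessary condition in one fixed dimension.

**Lemma 1.** Let (a)-(c) hold. Let $X,S\in\Omega_k$ and $QXQ^{-1}=S+iY$ with $Y\in\mathcal H_k^m$. Put $D=-2\operatorname{Re}(iYQQ^*)$, and take $t>0$ with $S+tD\in\Omega_k$. If the family $a$ is liftable over $\Omega_{k(M+1)}$, where $M\ge1$, then for all $u\in\mathbb C^k$

$$\langle Qa(X)u,Qu\rangle\ge-\frac{\langle a(X)u,u\rangle}{tM}.\tag{3}$$

**Proof.** Put $n=k(M+1)$. We first improve the function $h$ in (2). Extend $(z,H)\mapsto(a(H)z,h(z,H))$ to a maximal monotone mapping $\bar F$. If $H\in\Omega_n$ and $(y,g)\in\bar F(z,H)$, then $\langle y-a(H)z',z-z'\rangle\ge0$ for all $z'$, so $y=a(H)z$. On the open set $\mathbb C^n\times\Omega_n$ the mapping $\bar F$ is locally bounded, and its least-norm selection is the pointwise limit of the continuous Yosida approximations [12, Ch. II]. Hence we may take $h$ Borel and bounded on compact sets.

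By (c), each function $U^*h(Uz,UHU^*)U$ satisfies (2). Averaging over the unitary group, we may assume that

$$h(Uz,UHU^*)=Uh(z,H)U^*.$$

Now take
$$H=X\oplus S\oplus\dots\oplus S,\qquad z=u\oplus0\oplus\dots\oplus0,$$
with summands numbered $0,\dots,M$. For $\tau>0$ put $G=\tau^{-2}h(\tau z,H)$. Apply (2) to $(\tau z,H)$ and $(\tau Uz,UHU^*)$, where $U=e^{sW}$ and $W^*=-W$. Dividing by $\tau^2s^2$ and letting $s\to0$, we obtain

$$\langle Wa(H)z,Wz\rangle+\langle WG-GW,WH-HW\rangle\ge0.$$

Choose $W=\Pi_\nu^*Q\Pi_0-\Pi_0^*Q^*\Pi_\nu$ with $1\le\nu\le M$. Both commutators are Hermitian. The only non-zero blocks of the second are its $(\nu,0)$ block $QX-SQ=iYQ$ and the adjoint block. Therefore

$$\langle Qa(X)u,Qu\rangle+2\langle QG_{00}-G_{\nu\nu}Q,\,iYQ\rangle\ge0.$$

Hermitian and skew-Hermitian matrices are orthogonal, so $\langle QG_{00},iYQ\rangle=\langle QG_{00}Q^*,iY\rangle=0$. Thus

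$$\langle Qa(X)u,Qu\rangle+\langle G_{\nu\nu},D\rangle\ge0.\tag{4}$$

Next apply (2) to $(\tau z,H)$ and $(0,H')$, where $H'=X\oplus(S+tD)\oplus\dots\oplus(S+tD)$. This gives

$$t\sum_{\nu=1}^M\langle G_{\nu\nu},D\rangle\le\langle a(X)u,u\rangle+\tau^{-2}\langle h(0,H'),H'-H\rangle.$$

Sum (4) over $\nu$, insert this bound and let $\tau\to\infty$. ∎

**Theorem 1.** Under conditions (a)-(c) the following are equivalent.

(i) The family $a$ is liftable over $\Omega_n$ for every $n$.

(ii) $\operatorname{Re}(Qa(X)Q^{-1})\ge0$ whenever $X\in\Omega_k$, $Q$ is invertible and $\operatorname{Re}(QXQ^{-1})\in\Omega_k$.

(iii) For every $X\in\Omega_k$ and $u\in\mathbb C^k$ there is $G\in\mathcal H_k^m$ such that, for all $l$, all $S\in\Omega_l$ and all $Q\in\mathbb C^{l\times k}$,

$$\langle Qa(X)u,Qu\rangle+2\langle QG,QX-SQ\rangle\ge0.\tag{5}$$

(iv) The function $a$ extends to a holomorphic free function $\tilde a$ on the tube over $\Omega$, with $\operatorname{Re}\tilde a\ge0$.

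**Proof.** (i)⇒(ii). Let $M\to\infty$ in (3).

(ii)⇒(iii). Let $\mathcal K$ be the set of pairs $(Q^*Q,Q^*SQ)$ with $Q$ invertible and $S\in\Omega_k$. Suppose that $S_1,S_2$ belong to $\Omega$, that $Q_1,Q_2$ are matrices of matching sizes with $k$ columns, and that $Q=(Q_1^*Q_1+Q_2^*Q_2)^{1/2}$ is invertible. The block column $V$ with entries $Q_1Q^{-1},Q_2Q^{-1}$ is an isometry, and

$$Q_1^*S_1Q_1+Q_2^*S_2Q_2=Q^*\,V^*(S_1\oplus S_2)V\,Q.$$

By (b), $\mathcal K$ is a convex cone. Taking $Q_2=\varepsilon I$, we also see that its closure contains all pairs $(Q^*Q,Q^*SQ)$ with rectangular $Q$.

Consider the linear maps

$$\varphi(P,Z)=\langle Pa(X)u,u\rangle,\qquad \Psi(P,Z)=\operatorname{Re}(PX)-Z.$$

On $\mathcal K$ the equation $\Psi=0$ means $\operatorname{Re}(QXQ^{-1})=S$, and then $\varphi\ge0$ by (ii). So the convex cone $(\varphi,\Psi)(\mathcal K)$ misses the ray $\{(s,0):s<0\}$. Separation gives a non-zero pair $(c,G)$ with $c\ge0$ and

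$$c\varphi+2\langle G,\Psi\rangle\ge0\quad\text{on }\operatorname{cl}\mathcal K.$$

The set $\Psi(\mathcal K)$ contains the neighbourhood $X-\Omega_k$ of zero, so $c\ne0$. With $c=1$ the inequality is (5).

(iii)⇒(i). Take finitely many points $(z^\nu,X^\nu)\in\mathbb C^n\times\Omega_n$. Apply (iii) to $X=\bigoplus X^\nu$, $u=\bigoplus z^\nu$, and put $h^\nu=G_{\nu\nu}$. For $Q=\Pi_\nu$, inequality (5) reads

$$2\langle h^\nu,S-X^\nu\rangle\le\langle a(X^\nu)z^\nu,z^\nu\rangle\qquad(S\in\Omega_n).$$

Since $\Omega_n$ is open, this confines $h^\nu$ to a compact set depending only on $(z^\nu,X^\nu)$.

For $Q=\Pi_\nu-\Pi_\mu$ and $S=(X^\nu+X^\mu)/2$ we have $2(QX-SQ)=(X^\nu-X^\mu)(\Pi_\nu+\Pi_\mu)$. The second term of (5) becomes

$$\langle G_{\nu\nu}-G_{\mu\mu}+G_{\nu\mu}-G_{\mu\nu},X^\nu-X^\mu\rangle=\langle h^\nu-h^\mu,X^\nu-X^\mu\rangle,$$

because $G_{\nu\mu}-G_{\mu\nu}$ is skew-Hermitian. So (5) is (2) for this pair of points. Thus every finite subsystem of (2) has a solution in one fixed product of compact sets, and Tychonoff's theorem gives $h$.

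(iii)⇒(iv). Let $\mathcal J$ be the class of holomorphic free functions $J$ on the tube with $|J(B)v|^2\le\langle J(B)v,v\rangle$ for all $B,v$. By Montel's theorem it is compact for locally uniform convergence in each size. We claim that every closed subset

$$\mathcal J(X,u)=\{J\in\mathcal J:\ J(X)(u+a(X)u)=u\}$$

is non-empty.

Take $G$ from (iii). For $B$ of size $l$ in the tube, define an operator on $\mathbb C^{l\times k}$ by

$$L_BQ=Qa(X)uu^*+2\sum_{j=1}^m(QX_j-B_jQ)G_j.$$

The imaginary part of $B$ does not contribute to $\langle L_BQ,Q\rangle$, so this quantity is non-negative by (5). Hence for $\varepsilon>0$ and $v\in\mathbb C^l$ the equation

$$L_BQ+Quu^*+\varepsilon Q=vu^*\tag{6}$$

has a unique solution $Q$. Put $J_\varepsilon(B)v=Qu$. This defines a matrix holomorphic in $B$. Multiplying (6) scalarly by $Q$ gives $|Qu|^2\le\langle v,Qu\rangle$. If $VB=B'V$, then $VQ$ solves (6) for the data $(B',Vv)$. Thus $J_\varepsilon\in\mathcal J$.

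For $B=X$ and $v=u+a(X)u$, the matrix $Z=Q-I$ satisfies $L_XZ+Zuu^*+\varepsilon Z=-\varepsilon I$. Therefore
$$|Zu|^2\le\varepsilon(\sqrt k\,|Z|-|Z|^2)\le\varepsilon k/4.$$
Any cluster point of $J_\varepsilon$ as $\varepsilon\to0$ lies in $\mathcal J(X,u)$, which proves the claim.

By freeness, $\mathcal J(\bigoplus X^\nu,\bigoplus u^\nu)\subset\bigcap\mathcal J(X^\nu,u^\nu)$. Compactness now gives $J\in\mathcal J$ with $J(X)(I+a(X))=I$ throughout $\Omega$.

Suppose $J(B_0)v=0$. The non-negative harmonic function $B\mapsto\langle J(B)v,v\rangle$ then vanishes on the whole tube of that size, which is connected. So $J(X)v=0$ for $X\in\Omega$, and $v=0$. Thus $J$ is invertible everywhere, and $\tilde a=J^{-1}-I$ has the required properties.

(iv)⇒(ii). By freeness, $Qa(X)Q^{-1}=\tilde a(QXQ^{-1})$. ∎

The separation argument is of the type introduced by Effros and Winkler [13]. Continuing a function by means of a supporting pencil, as in (6), is an idea used by Pálfia [7] for operator monotone functions. Lemma 1 is what connects these methods with arbitrary liftings.

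For one matrix parameter the criterion becomes explicit. Put $\mathbb C_+=\{\zeta:\operatorname{Re}\zeta>0\}$.

**Corollary 1.** Let $a$ be any complex function on an open interval $\Theta$, applied to Hermitian matrices with spectrum in $\Theta$. The family $a(X)$ is liftable in all dimensions if and only if:

1. for $\Theta=\mathbb R$, the function $a$ is a constant with $\operatorname{Re}a\ge0$;
2. for $\Theta=(0,\infty)$, it extends holomorphically to $\mathbb C_+$ with $\operatorname{Re}a\ge0$;
3. for bounded $\Theta=(\alpha,\beta)$, it has the form $a(x)=\Phi(x-\alpha,\beta-x)$, where $\Phi$ is holomorphic on $\mathbb C_+^2$ and $\operatorname{Re}\Phi\ge0$.

**Proof.** We use two results from [14], transferred to half-planes by the Cayley transform.

By the inequalities of von Neumann and Andô, a holomorphic function with non-negative real part on $\mathbb C_+$ (on $\mathbb C_+^2$) has non-negative real part at any matrix (commuting pair of matrices) with positive definite real part. This gives (ii) and proves sufficiency, case 1 being trivial. Necessity in cases 1 and 2 follows from (iv) in size one and Liouville's theorem.

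For case 3 take $X=\operatorname{diag}(x_1,\dots,x_k)$ with distinct entries, $u=(1,\dots,1)^{\mathrm T}$ and $l=1$ in (5). Writing $a_j=a(x_j)$, we find that the matrix

$$N(s)_{jr}=\tfrac12(a_j+\bar a_r)+(x_j+x_r-2s)G_{jr}$$

is positive semidefinite for $\alpha\le s\le\beta$. Moreover,

$$(\beta-\alpha)(a_j+\bar a_r)=(x_j+x_r-2\alpha)N(\beta)_{jr}+(2\beta-x_j-x_r)N(\alpha)_{jr}.$$

Agler's interpolation theorem says that values $a_j$ at distinct points $(p_j,q_j)\in\mathbb C_+^2$ are taken by a holomorphic $\Phi$ with $\operatorname{Re}\Phi\ge0$ exactly when
$$a_j+\bar a_r=(p_j+\bar p_r)\Gamma_{jr}+(q_j+\bar q_r)\Gamma'_{jr}$$
for some $\Gamma,\Gamma'\ge0$. So a suitable $\Phi$ exists for each finite subset of $\Theta$. The functions $\Phi$ with one prescribed value form a compact family, so one of them serves for all of $\Theta$. ∎

For instance, $x/(1+x^2)$ gives a liftable family on $(0,\infty)$, although it is not monotone, convex or concave even as a scalar function.

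## 3. THE CASE OF ADDITIVE MATRIX CORRECTION

Let $\mathcal M$ be a real linear space of operators on $E$. Define

$$\gamma(\mathcal M)=\inf\{\gamma\ge0:\ \gamma I+\Lambda\text{ is liftable over }\{\Lambda\in\mathcal M:\|\Lambda\|<1\}\}.$$

For $\gamma>\gamma(\mathcal M)$ the family $Tz+\gamma z+\Lambda z$ satisfies (1) over this ball for every monotone $T$. For $\gamma<\gamma(\mathcal M)$ it fails to do so already for the simplest unsolvable equation, with $T$ a non-zero constant.

We shall use the following immediate consequences of (2). Liftability of linear families is preserved by:

- sums and positive multiples;
- restriction to a smaller parameter set or to a common invariant real subspace;
- an affine substitution $\lambda=L\mu+\lambda_0$, with $h$ replaced by $L^*h$.

Also, the family $A(P)=P$ is liftable over the real positive semidefinite matrices. Indeed, for $h=-\frac12zz^{\mathrm T}$ the left side of (2) equals $\frac12\langle(P+P')(z-z'),z-z'\rangle$. So the difficulty lies in the skew part. We first treat a single skew direction.

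**Theorem 2.** Let $K_0$ and $K\ne0$ be real skew-symmetric matrices and let $\gamma>0$. The family $\gamma I+K_0+\lambda K$ is liftable over an open interval of length $\ell$ if and only if $\ell\|K\|\le2\pi\gamma$.

**Proof.** A constant skew matrix does not contribute to (2). So we may assume that $K_0=0$, $\gamma=\|K\|=1$, and the interval is centred at zero.

If $\ell\le2\pi$, put $h=q(\lambda)|z|^2$ with $q=\frac12\tan(\lambda/2)$. The quadratic form of the Jacobian of $(z+\lambda Kz,h)$ in the direction $(w,s)$ is

$$|w|^2+s\langle(K+2qI)z,w\rangle+s^2q'|z|^2.$$

It is non-negative because $|(K+2qI)z|^2\le(1+4q^2)|z|^2=4q'|z|^2$.

Conversely, let $z(\lambda)$ be smooth on a closed subinterval $[\lambda_0,\lambda_1]$ and vanish at its ends. Divide (2) by the step, sum along a partition and refine it. We get

$$\int_{\lambda_0}^{\lambda_1}(|\dot z|^2+\langle Kz,\dot z\rangle)\,d\lambda\ge h(0,\lambda_0)-h(0,\lambda_1).$$

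Scaling $z$ shows that the integral is non-negative. Identify an invariant plane of $K$ with $\mathbb C$ so that $K=i$ on it. Take $z=e^{-i\omega(\lambda-\lambda_0)}-1$ with $\omega=2\pi/(\lambda_1-\lambda_0)$. Then $\omega^2-\omega\ge0$, so $\lambda_1-\lambda_0\le2\pi$. ∎

Thus all chords of a unit ball of skew matrices are admissible once $\gamma\ge1/\pi$. The ball itself behaves differently.

**Theorem 3.** There is an absolute constant $C$ such that for all $n\ge3$

$$\Big|\gamma(\mathcal M)-\frac2\pi\ln\ln n\Big|\le C,$$

where $\mathcal M$ is any of the following spaces:

(A) all real $n\times n$ matrices;

(B) the real skew-symmetric $n\times n$ matrices;

(C) the operators $iH$ on $\mathbb C^n$, with $H$ Hermitian;

(D) the operators $(x,y)\mapsto(\Delta^{\mathrm T}y,-\Delta x)$, with $\Delta$ a real $p\times q$ matrix and $\min(p,q)=n$.

The proof needs three lemmas. The first supplies a test matrix for Lemma 1.

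**Lemma 2.** For $k\ge3$ there are Hermitian $k\times k$ matrices $X,S,Y$ and an invertible $Q$ with $QXQ^{-1}=S+iY$ and

$$\|X\|<1,\qquad\|S\|\le1-1/k,\qquad\|Q\|^2\le k,\qquad\|Q^{-1}\|^2\le ke^{16k},$$

such that $\|Y\|$ is an eigenvalue of $Y$ and $\|Y\|\ge\eta_k:=\frac2\pi(1-\frac1k)\ln\frac k2$.

**Proof.** Put $\omega_j=e^{ij/k}$ and $c_j=\sqrt{\cos(j/k)}$ for $1\le j\le k$. Let $A$ be upper triangular with $A_{jj}=\omega_j$ and $A_{jl}=2c_jc_l$ for $j<l$. Then $\operatorname{Re}A=cc^{\mathrm T}\ge0$ and $\|A\|\ge|c|^2\ge k/2$.

Let $L$ be the principal logarithm of $A$. Since $\|e^L\|\le e^{\|\operatorname{Re}L\|}$, we have $\|\operatorname{Re}L\|\ge\ln(k/2)$. The identities

$$L\pm\frac{i\pi}2I=\int_0^\infty\Big(\frac I{1+t}-(tI\pm iA)^{-1}\Big)dt,\qquad\operatorname{Im}(-Z^{-1})=Z^{-1}(\operatorname{Im}Z)(Z^{-1})^*$$

show that $\|\operatorname{Im}L\|\le\pi/2$. Put
$$B=S+iY=\pm\frac{2i}\pi\Big(1-\frac1k\Big)L,$$
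with the sign chosen so that $\|Y\|$ is an eigenvalue of $Y$. Then $S$ and $Y$ are as required, and the eigenvalues $b_l$ of $B$ are real with $|b_l|<1$.

It remains to estimate the similarity. The identity

$$|(A+\bar\omega_jI)v|^2-|(A-\omega_jI)v|^2=4c_j^2\langle Av,v\rangle$$

shows that $(A-\omega_jI)(A+\bar\omega_jI)^{-1}$ is a contraction. The spectral projections of $A$, and hence of $B$, are

$$P_l=\prod_{j\ne l}\frac{\omega_l+\bar\omega_j}{\omega_l-\omega_j}\,(A-\omega_jI)(A+\bar\omega_jI)^{-1}.$$

As $|\omega_l-\omega_j|\ge|l-j|/(2k)$, we obtain

$$\|P_l\|\le\frac{(4k)^{l-1}}{(l-1)!}\cdot\frac{(4k)^{k-l}}{(k-l)!}\le e^{8k}.$$

Put $P=\sum P_l^*P_l$. This bound and $\sum P_l=I$ give $k^{-1}I\le P\le ke^{16k}I$. The matrix $PB=\sum b_lP_l^*P_l$ is Hermitian. So $Q=P^{-1/2}$ and $X=Q^{-1}BQ$ have the stated properties. ∎

For the upper bound we replace $H$ by a very close function $g(H)$ to which Theorem 1 applies.

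**Lemma 3.** For each $d\ge1$ there is a function $g$, holomorphic in the strip $\Sigma=\{|\operatorname{Re}\zeta|<1\}$ and real on $(-1,1)$, such that $|1-g'|\le e^{-d}$ on $(-1,1)$ and

$$\|\operatorname{Im}g(B)\|\le\frac2\pi\ln d+C\tag{7}$$

for every square matrix $B$ with $\|\operatorname{Re}B\|<1$.

**Proof.** Put $v=d/\cos(\pi\zeta/2)$, so that $\operatorname{Re}v>0$ in $\Sigma$. Define

$$g(0)=0,\qquad g'=1-e^{-v}(1+v)^{-3}.$$

The function $g$ is odd and real on $(-1,1)$. There $v\ge d$, which gives the bound on $1-g'$.

At $\zeta=iy$ we have $0<v\le2de^{-\pi|y|/2}$ and $0\le g'\le\min(1,4v)$. Therefore

$$\sup_y|g(iy)|\le\int_0^\infty\min(1,8de^{-\pi y/2})\,dy=\frac2\pi(\ln(8d)+1).\tag{8}$$

Next,

$$g''=\frac\pi2\,v\tan\frac{\pi\zeta}2\;e^{-v}\big((1+v)^{-3}+3(1+v)^{-4}\big).$$

Since $|1+v|\ge\max(1,|v|)$ and $|\tan(\pi\zeta/2)|^2\le1+|v|^2$, we get $|g''|\le9\min(|v|,|v|^{-1})$. With $s=\pi|\operatorname{Im}\zeta|/2$ we have $\sinh s\le|\cos(\pi\zeta/2)|\le e^s$, and so

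$$|g''(\zeta)|\le9\min(1,\ e^s/d,\ d/\sinh s)\le27e^{-|s-\ln d|}.$$

Thus the $L^2$ norms of $g''$ on vertical lines in $\Sigma$ are bounded by an absolute constant. By the Paley-Wiener theorem for a strip [15, Ch. I], such a function has a representation

$$g''(\zeta)=\int_{\mathbb R}e^{t\zeta}w(t)\,dt,\qquad\int_{\mathbb R}e^{2|t|}|w(t)|^2dt\le C.$$

Integrating twice, we find

$$g(\zeta)=g'(0)\zeta+\int_{\mathbb R}\frac{e^{t\zeta}-1-t\zeta}{t^2}\,w(t)\,dt.$$

The integral converges locally uniformly in $\Sigma$, so the formula applies to matrices with spectrum in $\Sigma$.

Let $B=S+iY$ with $S,Y$ Hermitian and $\|S\|<1$. Since $g$ is odd and real, $-g(B)^*=g(iY-S)$. Hence

$$2i\operatorname{Im}g(B)=2g(iY)+\int_{\mathbb R}\frac{e^{t(iY+S)}+e^{t(iY-S)}-2e^{itY}}{t^2}\,w(t)\,dt.$$

Expand the exponentials in powers of $S$ by iterating Duhamel's formula. As $e^{itY}$ is unitary, the term of order $j$ has norm at most $|t|^j/j!$. The terms of odd order cancel, so the numerator has norm at most $2(\cosh t-1)$. By the Cauchy-Schwarz inequality,
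$$\int_{\mathbb R}t^{-2}(\cosh t-1)|w(t)|\,dt\le C.$$
Since $iY$ is normal, (8) bounds $\|g(iY)\|$, and (7) follows. ∎

That second differences of operator functions obey better estimates than first differences is a principle we take from Aleksandrov and Peller [16].

**Lemma 4.** Let $R$ lie in the ball $|\lambda|\le1/(2\varepsilon)$. Let $K(\lambda)$ be skew operators with $\|K(\lambda)-K(\lambda')\|\le\varepsilon|\lambda-\lambda'|$ on $R$. Then $I+K(\lambda)$ is liftable over $R$.

**Proof.** Take $h=\varepsilon^2|z|^2\lambda$. For two points let $\bar z,\bar\lambda$ be the midpoints, and put $r=|z-z'|$, $s=\varepsilon|\bar z|\,|\lambda-\lambda'|$. The first term of (2) is

$$r^2+\langle(K(\lambda)-K(\lambda'))\bar z,z-z'\rangle\ge r^2-rs.$$

The second is

$$\tfrac12\varepsilon^2(|z|^2+|z'|^2)|\lambda-\lambda'|^2+2\varepsilon^2\langle\bar z,z-z'\rangle\langle\bar\lambda,\lambda-\lambda'\rangle\ge s^2-rs.$$

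Their sum is non-negative. ∎

**Proof of Theorem 3.** *Upper bound.* Take $d=\frac12\ln(8n)$ and the function $g$ of Lemma 3. Let $\gamma_0$ be the right side of (7). The function $a=\gamma_0+ig$ satisfies condition (ii) of Theorem 1 on the Hermitian unit balls. So $\gamma_0I+ig(H)$ is liftable over $\|H\|<1$ in every dimension.

The function $f(x)=x-g(x)$ is Lipschitz with constant $e^{-d}$ on $(-1,1)$. Let $u_j,u_l'$ be orthonormal eigenbases of $H,H'$, with eigenvalues $x_j,x_l'$. Then

$$u_j^*(f(H)-f(H'))u_l'=(f(x_j)-f(x_l'))\,u_j^*u_l'.$$

Summing squares gives $|f(H)-f(H')|\le e^{-d}|H-H'|$. By Lemma 4, $I+if(H)$ is liftable over

$$\{H:\ \|H\|<1,\ |H|\le e^d/2=\sqrt{2n}\}.$$

Adding the two families, we see that $(\gamma_0+1)I+iH$ is liftable over this set in every dimension.

This covers (C). In cases (B) and (D), $\Lambda$ is real and skew of rank at most $2n$. We put $H=-i\Lambda$ and restrict to real vectors. In case (A) we split $\Lambda=S+K$ into symmetric and skew parts and add the liftable family $I+S$. In all cases $\gamma(\mathcal M)\le\gamma_0+2\le\frac2\pi\ln\ln n+C$.

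*Lower bound.* Bounded $n$ are covered by the constant, so let $n$ be large. Consider (C), and suppose that $\gamma I+iH$ is liftable over the unit ball in dimension $n$. By restriction the same holds in smaller dimensions. Put

$$k=\lfloor\tfrac1{20}\ln n\rfloor\ge3,\qquad M=\lceil4k^4e^{16k}\rceil.$$

Then $k(M+1)\le6k^5e^{16k}\le e^{20k}\le n$.

Take the matrices of Lemma 2. Put $\eta=\|Y\|$ and $u=Q^{-1}v$, where $Yv=\eta v$ and $|v|=1$. In Lemma 1 we have $\|D\|\le2\eta k$, so $t=1/(4\eta k^2)$ is admissible. Inequality (3) becomes

$$\gamma-\eta\ge-\frac{\gamma|u|^2}{tM}\ge-\frac{4\gamma\eta k^3e^{16k}}M\ge-\frac{\gamma\eta}k.$$

Hence

$$\gamma\ge\frac{\eta}{1+\eta/k}\ge\frac{\eta_k}{1+\eta_k/k}\ge\eta_k-\frac{\eta_k^2}k\ge\frac2\pi\ln\ln n-C.$$

The other cases contain case (C) of order $n'=\lfloor n/2\rfloor$. For (A) and (B), regard $iH$ as a real skew operator on $\mathbb R^{2n'}=\mathbb C^{n'}$. For (D), take as $\Delta$ the real symmetric matrix of $H$ on this space. The subspace of pairs $(x,y)=(z,iz)$ is invariant under $(x,y)\mapsto(Hy,-Hx)$, and the induced operator is $z\mapsto iHz$. Unused coordinates are filled with zeros. ∎

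The choice of norm matters. Over the Frobenius unit ball of real matrices, Lemma 4 and the same splitting show that $\gamma=3$ suffices in every dimension.

## 4. EXAMPLES

Consider the linear program $\max\{\langle c,x\rangle:Ax\le b,\ x\ge0\}$, possibly improper, with a $p\times q$ matrix $A$. In [1] the vectors $b$ and $c$ are corrected. Replacing $A$ by $A+\Delta$ and adding a Tikhonov term gives instead the family

$$T(\Delta)z=\big((A+\Delta)^{\mathrm T}y-c,\ b-(A+\Delta)x\big)+\alpha z+N^+z.\tag{9}$$

Here $z=(x,y)$, and $N^+z$ is the normal cone to the non-negative orthant.

**Theorem 4.** Let $n=\min(p,q)\ge3$. Let $\alpha_*$ be the infimum of the $\alpha\ge0$ for which (9) is liftable over $\|\Delta\|<1$. Then, for all data $A,b,c$,

$$\frac1\pi\ln\ln n-C\le\alpha_*\le\frac2\pi\ln\ln n+C.$$

**Proof.** The upper bound is case (D) of Theorem 3, with a fixed monotone mapping added.

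Suppose that (9) is liftable, and choose the zero normal vector at each point. The terms containing $A,b,c$ drop out of the monotonicity inequality. So (2) holds for the family $\alpha I+\Lambda$ of case (D) whenever $z,z'\ge0$.

For a square matrix $\Delta_0$ of order $\lfloor n/2\rfloor$ and an unrestricted vector $z_0=(x_0,y_0)$, substitute

$$\Delta=\frac12\begin{pmatrix}\Delta_0&-\Delta_0\\-\Delta_0&\Delta_0\end{pmatrix},\qquad x=(x_0^+,x_0^-),\qquad y=(y_0^+,y_0^-).$$

The superscripts denote positive and negative parts, and unused entries are zero. Then
$$\|\Delta\|=\|\Delta_0\|,\qquad|z-z'|\le|z_0-z_0'|,\qquad\langle\Lambda z,z'\rangle=\tfrac12\langle\Lambda_0z_0,z_0'\rangle.$$
Hence $\alpha I+\frac12\Lambda_0$ is liftable over the unit ball without sign constraints. Theorem 3 gives $2\alpha\ge\frac2\pi\ln\ln n-C$. ∎

We have not determined the leading constant in this sign-constrained case.

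The last example shows how to bring matrix correction under hypothesis (1) in all dimensions at once. It is enough to use other coordinates on the set of matrices.

**Theorem 5.** Let $\mu>0$. Let $R$ be the set of pairs of real $n\times n$ matrices $(S,K)$, with $S$ symmetric and $K$ skew-symmetric, such that $S+K^2/(4\mu)>\mu I$. Then $R$ is convex, and

$$A(S,K)=S+K+\frac{K^2}{4\mu}$$

maps it bijectively onto the set of all matrices with symmetric part greater than $\mu I$. This family is liftable over $R$.

**Proof.** The function $\langle K^2z,z\rangle=-|Kz|^2$ is concave in $K$, so $R$ is convex. The skew part of $A$ determines $K$ and then $S$, which gives bijectivity. Put

$$h=\Big(-\frac12zz^{\mathrm T},\ \frac1{8\mu}(Kzz^{\mathrm T}+zz^{\mathrm T}K)\Big).$$

The scalar product of the second component with a skew matrix $V$ is $\langle Kz,Vz\rangle/(4\mu)$. Compute the quadratic form of the Jacobian of $(Az,h)$ in a direction $(w,S_1,V)$. The terms containing $S_1$ cancel, and so do the terms $\langle Kw,Vz\rangle$ and $\langle Kz,Vw\rangle$. What remains is

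$$\langle Aw,w\rangle+\langle Vz,w\rangle+\frac{|Vz|^2}{4\mu}\ge\mu\Big|w+\frac{Vz}{2\mu}\Big|^2\ge0.$$

Since $\mathbb R^n\times R$ is convex, (2) follows. ∎
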